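# Generators, Trapdoors Chosen by Nature, and Robust Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Degwekar, Nakkiran and Vaikuntanathan gave two kinds of classification tasks in which an efficient robust classifier exists but is hard to learn. One kind needs only one-way functions. The other uses public-key assumptions, and its data is *generatable*: a learner can produce fresh labeled samples. We ask how hard a generatable task can be if its only source of hardness is a random oracle. The known attacks on key agreement do not answer this, because a robust classifier need only exist. Its trapdoor may depend arbitrarily on the entire oracle.

First, we show that every such task can be learned against any given efficient attack. If the generator, attack and classifier have $S$-bit descriptions and make $T$ queries, then $\tilde O(ST^{3/2})$ queries suffice. This gives an oracle relative to which one-way functions exist and no generatable task has a hard-to-learn efficient robust classifier.

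Second, we show that the exponent $3/2$ is optimal, even for $S=O(\log T)$. In particular, public-key encryption from a random oracle with keys of length $T^{o(1)}$ has optimal security $T^{3/2\pm o(1)}$, whether key generation is efficient or unbounded.

## 1 Introduction

A classifier is robust if it stays correct when an adversary makes a bounded change to its input. Following Bubeck, Lee, Price and Razenshteyn [BPR18, BLPR18], Degwekar, Nakkiran and Vaikuntanathan [DNV19], henceforth DNV, sort classification tasks into five worlds. In World 4, an efficient robust classifier exists but cannot be learned efficiently. DNV certify this by a single efficient attack that defeats every efficient learner. They have two recipes.

**Secret data.** Encode the input-output pairs of a pseudorandom function. One-way functions suffice, but the learner cannot produce new samples.

**Generatable data.** Separate a linear code or a lattice from a shift of itself. The learner can now produce as many samples as it likes. The construction assumes LPN or LWE with public-key parameters.

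The second recipe shows more: robust learning can stay hard after the data distribution has been learned perfectly. This raises our question.

> *How hard can a generatable task be when it is built from symmetric cryptography alone?*

DNV observe that a hard generatable task resembles public-key encryption. One encrypts $b$ by generating a sample of class $b$ and attacking it, and decrypts with the robust classifier. They also point out that there need not be a key generation algorithm. Nature supplies the task, and nobody has to be able to sample it together with its classifier.

This puts the question outside the scope of the black-box attacks on key agreement [IR89, BM09]. Those attacks exploit the fact that whoever made the secret key queried the hash function only a few times. Nature may inspect the whole hash function and keep its most useful accident as a trapdoor. Such preprocessing is known to help, both in function inversion [Hel80] and in decoding random linear codes [BCLV26]. We bound how much it can help here.

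## 2 Our Results

We model symmetric cryptography by a random oracle and count queries. All other computation is free.

### 2.1 Generatable Tasks Are Robustly Learnable

**Theorem 1 (Informal).** *Suppose that the generator, the attack and some robust classifier each make $T$ queries and have $S$-bit descriptions, which may depend arbitrarily on the oracle. Given the generator and the attack, $\tilde O(ST^{3/2})$ queries suffice to learn a $T$-query classifier that is almost as accurate under the attack.*

The formal version, Theorem 5.1, is agnostic and holds for all descriptions simultaneously. It has the following consequence.

**Theorem 2 (Informal).** *Relative to some oracle, one-way functions exist, but no generatable task is in World 4 in the sense of DNV.*

DNV's first recipe still works relative to this oracle. Its lack of a generator therefore cannot be repaired by any relativizing construction.

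### 2.2 The Exponent 3/2 Is Optimal

**Theorem 3 (Informal).** *There are tasks with $O(\log T)$-bit descriptions where (1) one sample yields an exact generator and evaluator, (2) a $T$-query classifier tolerates a constant fraction of errors, and (3) learning any robust classifier with constant advantage costs $\tilde\Omega(T^{3/2})$.*

These tasks can be sampled together with their trapdoors using $O(T)$ queries. So for short descriptions, an unbounded Nature achieves the same exponent as an efficient key generator.

Two limitations should be noted. For long descriptions our bounds do not meet: at $S=T$ the answer lies between about $T^2$ and $T^{5/2}$. Also, Theorem 3 bounds the advantage of cheaper learners by an inverse polynomial, rather than a negligible function.

### 2.3 Related Work

**Key agreement.** Merkle [Mer78] achieves security $T^2$ with about $T$ bits of public key. Barak and Mahmoody [BM09], improving on [IR89], show that $T^2$ is optimal when *all* honest algorithms make $T$ queries. Haitner et al. [HMORY19] give an $O(cT)$ attack on non-adaptive two-message protocols with total communication $c$. We allow adaptive queries, arbitrarily long ciphertexts and unbounded key generation.

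**Advice about a random oracle.** Presampling [Unr07, CDGS18] replaces $S$ bits of advice by about $ST$ *fixed* oracle values. Making the generator avoid that many points would cost about $ST^2$ queries. Our main lemma *changes* only about $S\sqrt T$ values of the actual oracle. Its basic step is Marton's coupling [Mar86], applied online with a multiplicative potential, as in the tampering attacks of Etesami, Mahloujifar and Mahmoody [EMM20]. Those attacks process all coordinates of their input. We must stop after seeing a tiny part of the oracle, and remain correct on future runs.

**Learning from a sampler.** Applebaum, Barak and Xiao [ABX08] study learning when the code of the sampler is given. Liu, Mazor and Pass [LMP25] characterize public-key encryption by the hardness of such a problem on computationally shallow instances. Theorem 5.1 places no such restriction on its instances.

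## 3 Our Techniques

### 3.1 Patching the Oracle

The learner cannot find Nature's trapdoor. Instead it picks a trapdoor that *would* work for a $2^{-O(S)}$ fraction of oracles, and alters its private copy of the oracle until that trapdoor works.

To do so, it rehearses the whole experiment $O(S)$ times: generate, attack, classify. The rehearsals read $O(ST)$ bits. Steering these bits toward an event of probability $2^{-O(S)}$ takes about $\sqrt{S\cdot ST}=S\sqrt T$ changes.

Test examples are produced with the unaltered oracle, so their generation must avoid the changed points. The learner therefore begins by generating $\tilde O(S\sqrt T)$ examples, and never changes a point that they queried. This first step is the expensive one.

### 3.2 Hiding a Slightly Sparse Table

Consider a table of about $T$ points, roughly half of them marked by the oracle. With $O(\log T)$ bits of description, one can reduce the marked fraction by about $1/\sqrt T$. Detecting the reduction takes about $T$ queries. Yet it changes the number of marked $q$-tuples by a large factor already for $q=\tilde O(\sqrt T)$.

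A hash of a random marked tuple, of the right length, thus pins down the tuple in the sparse table and leaves it undetermined in an ordinary table. The generator can afford to do this in about $\sqrt T$ tables without knowing which one is sparse. The classifier knows which one, and the learner must search.

The ingredients are set-size testing by hashing [GS86] and a lossy-encryption argument [BHY09]. To decode in near-linear time we use a hash chain, as in spinal codes [PBS11].

## 4 Definitions

The oracle $H:\{0,1\}^*\to\{0,1\}$ is uniformly random, with law $\mu$. For fixed parameters, only finitely many of its values matter. For a partial assignment $\sigma$, we write $\mu(\cdot\mid\sigma)$ for $\mu$ conditioned on agreeing with $\sigma$. A *patch* is a partial assignment $\theta$, and $H^\theta$ is $H$ overwritten by $\theta$.

A *task* is a pair of distributions $D_0,D_1$ on $\{0,1\}^m$, possibly depending on $H$. As in DNV, a classifier $\mathsf R$ is *$d$-robust* if, for both values of $b$,
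$$\Pr_{x\gets D_b}\big[\mathsf R(y)=b\text{ for all $y$ within Hamming distance $d$ of $x$}\big]\ge0.99 .$$

An *attack* $\mathsf P$ is a randomized algorithm, with sample access to $D_0$ and $D_1$, that changes at most $d$ bits of its input. The *accuracy of $h$ under $\mathsf P$* is $\Pr[h(\mathsf P(x))=b]$, for uniform $b$ and $x\gets D_b$. DNV call robust classifiers *hard to learn* if a single polynomial-size attack holds all efficient learners to accuracy $1/2+\mathrm{negl}(m)$. The attack is fixed before the learner, and we give the learner its description.

A family of tasks is *generatable* if there is an algorithm with the following guarantee. Given samples and $\alpha>0$, it runs in time $\mathrm{poly}(m,1/\alpha)$ and, with probability $1-\alpha$, outputs circuits that sample $D_0$ and $D_1$ to within total variation distance $\alpha$. By Pinsker's inequality, this covers the notion from [KMR+94] that DNV use. An *exact evaluator* computes the probability mass function of a distribution.

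## 5 Learning by Patching the Oracle

Fix two oracle algorithms that take $S$-bit parameters. The randomized algorithm $\mathsf{Ex}^H(\pi)$ makes at most $G$ queries and outputs a labeled example $(y,b)$. It represents the generator followed by the attack. The classifier $\mathsf R^H(\kappa,y)$ makes at most $T\ge G$ queries. Let
$$\mathrm{acc}_H(\pi,\kappa)=\Pr_{(y,b)\gets \mathsf{Ex}^H(\pi)}[\mathsf R^H(\kappa,y)=b].$$

**Theorem 5.1.** *Let $0<\varepsilon\le1/32$, $0<\delta<1$ and $\Lambda=S+\ln(5/(\varepsilon\delta))$. There is a learner $\mathsf L^H(\pi)$ with the following properties.*

1. *(Efficiency) It makes $O\big(\Lambda\varepsilon^{-2}\,(G\sqrt T\log(\Lambda T/\varepsilon)+T)\big)$ queries and outputs a $T$-query classifier.*
2. *(Accuracy) With probability at least $1-\delta$ over $H$, the following holds for every $\pi\in\{0,1\}^S$. In expectation over the learner's coins, its classifier has accuracy at least $\max_\kappa\mathrm{acc}_H(\pi,\kappa)-7\varepsilon$ on $\mathsf{Ex}^H(\pi)$.*

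The theorem rests on the following lemma.

### 5.1 The Patching Lemma

**Lemma 5.2.** *Let $\mathsf X$ be a randomized $t$-query algorithm, and let $\mathrm{val}(H)=\Pr[\mathsf X^H\text{ accepts}]$. Let $\Lambda\ge1$, $\varepsilon\le1/32$ and $J=\lceil\Lambda/\varepsilon^2\rceil$. Suppose that $\mathcal K=\{H:\mathrm{val}(H)\ge a\}$ satisfies $\mu(\mathcal K\mid\rho)\ge e^{-2\Lambda}$ for a partial assignment $\rho$.*

*Then there is an algorithm that makes at most $13Jt$ queries to $H\gets\mu(\cdot\mid\rho)$ and outputs patches $\theta_1,\dots,\theta_J$ that avoid the domain of $\rho$. Except with probability $4e^{-\Lambda}$,*
$$\max_j|\theta_j|\le \frac{264\Lambda\sqrt t}{\varepsilon}\qquad\text{and}\qquad\frac1J\sum_{j=1}^J\mathrm{val}(H^{\theta_j})\ge a-4\varepsilon .$$

*Proof.* The algorithm maintains a partial assignment $\sigma$, initially $\rho$, and a patch $\theta\subseteq\sigma$, initially empty. Let $\Phi(\sigma)=\mu(\mathcal K\mid\sigma)$.

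Call a point *fresh* if it is outside the domain of $\sigma$. The two values of a fresh point multiply $\Phi$ by $1+\beta$ and $1-\beta$, for some $\beta\in[0,1]$. We call $\beta$ its *bias*, and the first value its *favored* value.

Consider a run of $\mathsf X$ that uses $\sigma$ where it is defined and uniform answers elsewhere. Let $Z$ be the factor by which $\Phi$ changes when these answers are added to $\sigma$. Then $\mathbb E Z=1$. By Bayes' rule, reweighting the run by $Z$ gives the law of a run on an oracle drawn from $\mu(\cdot\mid\sigma,\mathcal K)$. The reweighted run therefore accepts with probability at least $a$. Define $\mathrm{aff}(\sigma)=\mathbb E\sqrt Z$, which can be computed without queries.

Each round runs $\mathsf X$ with new coins. Queries that are not fresh are answered from $\sigma$.

> **Steering round** (used if $\mathrm{aff}(\sigma)<1-\varepsilon^2$). At a fresh query $u$ of bias $\beta$, with probability $\beta$ assign $u$ its favored value in both $\sigma$ and $\theta$. Otherwise set $\sigma(u)=H(u)$. Answer $\sigma(u)$.
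>
> **Test round** (used otherwise). At a fresh query $u$, abandon the run if one of the two answers would take $\Phi$ below a quarter of its value at the start of the round. Otherwise set $\sigma(u)=H(u)$ and answer with it. The test is *won* if the run finishes and accepts.

Let $\theta_j$ be the patch during the $j$-th test. Stop after $J$ tests. If this has not happened after $13J$ rounds, stop and output empty patches.

Throughout, $\Phi(\sigma)>0$ and $\sigma$ agrees with $H^\theta$. Given the history, $H$ is uniform on the fresh points. A steering round thus gives the favored answer with probability $(1+\beta)/2$, so its run has exactly the reweighted law.

**Claim 5.3.** *Condition on the history before a test round, and let $Z'$ be the factor by which the round changes $\Phi$. Then $\mathbb E[Z'^{-1/2}]\le1+5\varepsilon^2$, and the test is won with probability at least $a-2\varepsilon$.*

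*Proof.* In a complete run with uniform fresh answers, the successive ratios $Z_0=1,Z_1,\dots$ form a martingale that ends at $Z$. By Jensen's inequality, every stopping time $\nu$ satisfies
$$\mathbb E\sqrt{Z_\nu}\ge1-\varepsilon^2,\qquad\text{and hence}\qquad\mathbb E(1-\sqrt{Z_\nu})^2\le2\varepsilon^2.\tag{1}$$

Let $\nu$ be the time at which the test ends, so that $z=\sqrt{Z'}=\sqrt{Z_\nu}\ge1/2$. The identity $1/z=2-z+(1-z)^2/z$ and (1) give $\mathbb E[1/z]\le1+5\varepsilon^2$.

Now let each abandoned run take one more step. With probability at least $1/2$, its ratio falls below $1/4$. Applying (1) to this later stopping time gives $\Pr[\text{abandon}]/8\le2\varepsilon^2$.

Finally, by Cauchy–Schwarz, the distance between the uniform and the reweighted run is
$$\tfrac12\mathbb E|Z-1|\le\tfrac12\sqrt{\mathbb E(1-\sqrt Z)^2\cdot\mathbb E(1+\sqrt Z)^2}\le\sqrt2\,\varepsilon.$$
So the test is won with probability at least $a-\sqrt2\varepsilon-16\varepsilon^2\ge a-2\varepsilon$. ∎

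We now bound four failure events. We use $\Lambda\le\varepsilon^2J\le2\Lambda$ and $(\Phi(\rho)/\Phi(\sigma))^{1/2}\ge e^{-\Lambda}$.

*All $J$ tests take place.* Let $N_s$ and $N_t$ count the steering and test rounds so far. In a steering round, the expectation of $Z^{-1/2}$ is $\mathrm{aff}(\sigma)\le e^{-\varepsilon^2}$. Together with Claim 5.3, this shows that
$$(\Phi(\rho)/\Phi(\sigma))^{1/2}\exp(\varepsilon^2N_s-5\varepsilon^2N_t)$$
is a supermartingale starting at $1$. By Markov's inequality, its final value is below $e^\Lambda$ except with probability $e^{-\Lambda}$. In that case $\varepsilon^2N_s<12\Lambda$. Hence $N_s<12J$, and all the tests take place.

*The patch is small.* Let $\xi=\varepsilon/\sqrt t$. At a fresh query of bias $\beta$ in a steering round, the quantity $\Phi(\sigma)^{-1/2}(1+\xi)^{|\theta|}$ is multiplied in expectation by
$$\frac{\sqrt{1+\beta}+\sqrt{1-\beta}}2+\frac{\xi\beta}{\sqrt{1+\beta}}\ \le\ 1-\frac{\beta^2}8+\xi\beta\ \le\ 1+2\xi^2 .$$
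Over a whole steering round, the factor is at most $e^{2\xi^2t}=e^{2\varepsilon^2}$. Tests leave $\theta$ unchanged. Hence
$$(\Phi(\rho)/\Phi(\sigma))^{1/2}(1+\xi)^{|\theta|}\exp(-5\varepsilon^2(N_s+N_t))$$
is also a supermartingale starting at $1$. Except with probability $e^{-\Lambda}$, we get $(1+\xi)^{|\theta|}\le e^{2\Lambda+65\varepsilon^2J}\le e^{132\Lambda}$. Since $\ln(1+\xi)\ge\xi/2$, the size bound follows.

*The patches work.* Let $W$ be the number of tests won. We apply the Azuma–Hoeffding inequality twice, giving increment zero to any test that does not take place. Each application fails with probability at most $e^{-2\varepsilon^2J}\le e^{-\Lambda}$.

First, over the randomness of both $H$ and the coins, Claim 5.3 gives $W\ge(a-3\varepsilon)J$ when all tests take place.

Second, fix $H$. If test $j$ finishes, it is a run of $\mathsf X$ on $H^{\theta_j}$ with new coins. Given $H$ and the past, it is therefore won with probability at most $\mathrm{val}(H^{\theta_j})$. Thus $W\le\sum_j\mathrm{val}(H^{\theta_j})+\varepsilon J$.

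Combining the two bounds proves the lemma. ∎

### 5.2 The Learner

*Proof of Theorem 5.1.* Let $t=G+T$, let $D=264\Lambda\sqrt t/\varepsilon$, and let $\eta=\varepsilon/D$.

> **Learner $\mathsf L^H(\pi)$:**
> 1. Run $\mathsf{Ex}^H(\pi)$ independently $k=\lceil\eta^{-1}\ln(G/(\eta\varepsilon))\rceil$ times. Let $\rho$ record all queries and answers.
> 2. For each $\kappa$, let $a_\kappa$ be the largest number with $\mu(\{H':\mathrm{acc}_{H'}(\pi,\kappa)\ge a_\kappa\}\mid\rho)\ge e^{-2\Lambda}$. Choose $\hat\kappa$ to maximize $a_\kappa$.
> 3. Let $\mathsf X$ draw $(y,b)\gets\mathsf{Ex}(\pi)$ and accept if $\mathsf R(\hat\kappa,y)=b$. Apply Lemma 5.2 with $a=a_{\hat\kappa}$.
> 4. For a uniform $j$, output the classifier $y\mapsto\mathsf R^{H^{\theta_j}}(\hat\kappa,y)$.

The learner makes at most $kG+13Jt$ queries, which proves Part 1.

Fix $\pi$. Conditioned on Step 1, the oracle has law $\mu(\cdot\mid\rho)$. Since accuracy takes finitely many values, each event $\mathrm{acc}_H(\pi,\kappa)>a_\kappa$ has probability less than $e^{-2\Lambda}$. Call an execution *bad* if one of these $2^S$ events occurs or if Lemma 5.2 fails. This has probability at most $5e^{-\Lambda}$ over $H$ and the coins.

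Apply Markov's inequality and take a union bound over $\pi$. For all but a $2^S\cdot5e^{-\Lambda}/\varepsilon\le\delta$ fraction of oracles, every $\pi$ gives a bad execution with probability at most $\varepsilon$. Fix such an $H$ and any $\pi$.

Call a point *heavy* if $\mathsf{Ex}^H(\pi)$ queries it with probability at least $\eta$. There are at most $G/\eta$ heavy points. So Step 1 finds them all, except with probability $(G/\eta)e^{-\eta k}\le\varepsilon$.

Suppose that it does, and that the execution is not bad. Each patch then has at most $D$ points, none of them heavy. So $\mathsf{Ex}^H(\pi)$ and $\mathsf{Ex}^{H^{\theta_j}}(\pi)$, run with the same coins, differ with probability at most $D\eta=\varepsilon$. Averaged over $j$, the accuracy of the output is at least
$$\frac1J\sum_j\mathrm{val}(H^{\theta_j})-\varepsilon\ \ge\ a_{\hat\kappa}-5\varepsilon\ \ge\ \max_\kappa\mathrm{acc}_H(\pi,\kappa)-5\varepsilon .$$
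The two excluded events cost at most $2\varepsilon$ more. ∎

### 5.3 One-Way Functions Do Not Suffice

**Theorem 5.4.** *There is an oracle relative to which the following hold.*

1. *(Symmetric Cryptography) One-way functions exist.*
2. *(Robust Learnability) Take any generatable family of tasks with polynomial-size $d$-robust classifiers, and any polynomial-size attack $\mathsf P$. There is a polynomial-time learner that, given samples and $\mathsf P$, has expected accuracy at least $0.98$ under $\mathsf P$. This holds for every task in the family of sufficiently large dimension.*

*Proof.* We use $H$ together with a fixed oracle $\Omega$ that performs the learner's free computation.

For each $s$, let $\mathsf{Ex}$ and $\mathsf R$ be universal algorithms for circuits of size $s$ with $H$- and $\Omega$-gates. Let $\mathsf L_s$ be the learner of Theorem 5.1 with $\varepsilon=10^{-4}$ and $\delta=2^{-s}$. Rounding its probabilities lets it use $\mathrm{poly}(s)$ coins, at a loss of $2^{-s}$ in accuracy.

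The next action of $\mathsf L_s$ is a function of its input, its coins and the answers so far. Let $\Omega$ return the bits of this function, on encodings padded to length greater than $s$. The learner $\mathsf L_s$ depends on $\Omega$ only at lengths up to $s$. So this defines $\Omega$ by induction on length, independently of $H$, and it makes $\mathsf L_s$ run in polynomial time.

With probability one over $H$, one-way functions exist relative to $(H,\Omega)$, since a random function is one-way against query-bounded adversaries with unlimited computation [IR89]. By Borel–Cantelli, with probability one the guarantee of Theorem 5.1 holds for all large $s$. Fix an $H$ with both properties.

Let $s_0$ bound the sizes of $\mathsf P$ and of the robust classifier. Learn generators with $\alpha=10^{-3}/(s_0+1)$. Form the circuit $C$ that picks $b$, generates a sample of class $b$ and attacks it, answering the attack's sample requests with the generators. If the generators are good, the output of $C$ is within distance $10^{-3}$ of a true attacked example with its label.

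The robust classifier then has accuracy at least $0.989$ on $C$. Pad to a common size $s\ge m$ and run $\mathsf L_s(C)$. We lose at most $10^{-3}$ in learning, $10^{-3}$ in returning to the true distribution, and $\alpha$ from failure of the generators. ∎

## 6 A Hard Task from a Sparse Table

Define the *cost* of a learner as its number of queries, plus $G$ for each training sample, where $G$ is the number of queries needed to generate a sample. The cost includes the queries that its hypothesis makes on the test point.

**Theorem 6.1.** *Let $w$ be a large power of two, let $1\le M\le w$, and let $\lambda$ be the power of two in $[4\log_2w,\,8\log_2w)$. There is a distribution over tasks on $\{0,1\}^m$, each described together with its trapdoor by $O(\lambda)$ bits and sampled with $O(\lambda w^2)$ queries. For some $G=\Theta(\lambda^2Mw)$ and $T=\Theta(\lambda^4w^2)$, it has the following properties.*

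1. *(Learnability) The first bit of a sample is its label. One sample yields an exact generator and an exact evaluator, each making $G$ queries.*
2. *(Existence of an Efficient Robust Classifier) With probability $1-O(1/\lambda)$, the trapdoor gives a $T$-query $(m/8)$-robust classifier.*
3. *(Unlearnability of a Robust Classifier) There is a fixed attack that makes no queries and changes at most $m/100$ bits, under which every learner of cost $Q$ has expected accuracy at most*
$$\frac12+O\left(\Big(\frac{\lambda^5(Q+G)}{G\sqrt T}\Big)^{1/3}\right).$$

Constant advantage thus costs $\tilde\Omega(G\sqrt T)$. As $M$ varies, this matches Theorem 5.1 up to logarithmic factors for all $G$ between $\tilde\Theta(\sqrt T)$ and $\tilde\Theta(T)$. Taking $M=w$ gives Theorem 3.

### 6.1 An Encryption Scheme with Short Keys

Set
$$B=256\lambda,\quad p=Bw^2/2,\quad \ell=w^2-w/4+1,\quad \Delta=B(w-4)/8,\quad q=100\lambda w.$$
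Here $p$ is a power of two and $\ell$ is odd. Let $\mathcal U$ be the set of strings of length $\log_2(2p)$. For $x\in\mathcal U$, let $\bar x$ be $x$ without its last bit.

Split $\mathcal U$ into $B$ blocks of $w^2$ points. In each block, call $\ell$ points *live* and the rest *free*.

For each table $i\in[M]$, the oracle supplies a bit $H_i(x)$ at every live point. Given $v\in\{0,1\}^B$, the *marked set* $A_i$ consists of all free points, together with the live points $x$ of each block $c$ that satisfy $H_i(x)\ne v_c$. If $v$ is independent of $H_i$, then $\mathbb E|A_i|=p+\Delta$.

Let $\mathcal Z=\{0,1\}^{4\lambda}$. For $i\in[M]$ and $j\in[q]$, disjoint parts of the oracle also supply random functions
$$\varphi_{i,j}:\mathcal Z\to\{0,1\}^{\log_2p},\qquad f_{i,j}:\mathcal Z\times\mathcal U\to\mathcal Z,\qquad\psi_i:\mathcal Z\to\{0,1\}^{\lambda+1}.$$

> **Keys.** The secret key is a uniform $i^*\in[M]$. The public key is $v$, where $v_c$ is the majority value of $H_{i^*}$ on block $c$.
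>
> **$\mathsf{Enc}_v(b)$.** Independently for each $i\in[M]$:
> 1. Draw $8q$ uniform points of $\mathcal U$. Let $x_1,\dots,x_q$ be the first $q$ that lie in $A_i$. If there are too few, output $\bot$ for this table.
> 2. Starting from $z_0=0$, set $y_j=\bar x_j\oplus\varphi_{i,j}(z_{j-1})$ and $z_j=f_{i,j}(z_{j-1},x_j)$.
> 3. Output $y_1,\dots,y_q$ and the tag $\psi_i(z_q)\oplus(0^\lambda,b)$.
>
> **$\mathsf{Dec}$.** Use only table $i=i^*$.
> 1. Starting from $\Sigma_0=\{0\}$, compute
> $$\Sigma_j=\{f_{i,j}(z,x):z\in\Sigma_{j-1},\ x\in A_i,\ \bar x=y_j\oplus\varphi_{i,j}(z)\}.$$
> Give up once the total size of these sets exceeds $\lambda(q+1)^2$.
> 2. Find $z\in\Sigma_q$ such that $\psi_i(z)$ matches the first $\lambda$ bits of the tag, and use it to unmask $b$.

Encryption makes $G=\Theta(\lambda Mq)$ queries. In decryption, each state has only two candidates for $x$ and costs $O(\lambda)$ queries, so $T=\Theta(\lambda^2q^2)$. Both algorithms run in time within a polylogarithmic factor of these bounds.

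**Lemma 6.2 (The Sparse Table Decodes).** *Decryption fails with probability $O(1/\lambda)$.*

*Proof.* We have $|A_{i^*}|=p+\Delta-\sum_{c}Y_c$, where the $Y_c$ are independent and $2Y_c$ is the absolute value of a sum of $\ell$ uniform signs. That sum has second moment $\ell$ and fourth moment at most $3\ell^2$. By Hölder's inequality, $\sqrt\ell/4\le\mathbb EY_c\le\sqrt\ell/2$.

By Chebyshev's inequality, $\sum_cY_c$ is within $B\sqrt\ell/8$ of its mean, except with probability $16/B$. In that case $\Delta\le\sum_cY_c\le Bw$, and so
$$p/2\le|A_{i^*}|\le p.$$
Assume this. At least a quarter of $\mathcal U$ is marked, so a Chernoff bound shows that $\bot$ has probability at most $e^{-q/4}$.

The true state $z_j$ always lies in $\Sigma_j$. Condition on the marked set, the points $x_1,\dots,x_q$, and the functions of the layers before $j$. The true state $z_{j-1}$ has at most two successors. For any other $z\in\Sigma_{j-1}$, the string $y_j\oplus\varphi_{i^*,j}(z)$ is uniform, so $z$ has at most $|A_{i^*}|/p\le1$ successors in expectation. Hence $\mathbb E|\Sigma_j|\le j+1$.

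By Markov's inequality, the decoder gives up with probability at most $1/\lambda$. A wrong state matches the tag with probability at most $q2^{-\lambda}=O(1/\lambda)$. ∎

In the *ideal experiment*, $v$ is instead chosen uniformly and independently of $H$.

**Lemma 6.3 (Ordinary Tables Hide).** *In the ideal experiment, the distributions of $(H,v,\mathsf{Enc}_v(0))$ and $(H,v,\mathsf{Enc}_v(1))$ are within distance $O(M2^{-\lambda})$.*

*Proof.* Fix a table and drop its index. Since $\Delta\ge Bw/10$, Hoeffding's inequality gives $|A|\ge p+\Delta/2$ except with probability $e^{-B/200}\le e^{-\lambda}$. Fix such an $A$ and let $\gamma=|A|/p$. Then
$$\gamma\ge1+\frac1{10w},\qquad\text{so}\qquad\gamma^{-q}\le2^{-10\lambda}.$$
The outcome $\bot$ is independent of $b$. When it does not occur, $x_1,\dots,x_q$ are independent and uniform in $A$.

Consider two independent encryptions that share the random functions $\varphi_j$ and $f_j$. Define
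$$n_j=p^j\Pr[y_{\le j}=y'_{\le j}],\qquad e_j=p^j\Pr[y_{\le j}=y'_{\le j}\text{ and }z_j=z'_j].$$

If $z_{j-1}\ne z'_{j-1}$, then $y_j=y'_j$ with probability $1/p$. If $z_{j-1}=z'_{j-1}$, then $y_j=y'_j$ requires that $x_j$ and $x'_j$ be equal or differ only in their last bit. Each of these two cases has probability at most $1/|A|$. Distinct inputs to $f_j$ collide with probability $2^{-4\lambda}$. Therefore
$$n_j\le n_{j-1}+e_{j-1},\qquad e_j\le e_{j-1}/\gamma+2^{-4\lambda}n_{j-1},\qquad n_0=e_0=1 .$$
By induction, $n_j\le2j+1$ and $e_j\le\gamma^{-j}+2^{-4\lambda}j^2\le2$ for all $j\le q$. In particular, $e_q=O(2^{-3\lambda})$.

We finish with the leftover hash argument [HILL99]. Let $P(y,z)$ be the law of $(y,z_q)$ given all $\varphi_j$ and $f_j$, and let $K=2^{\lambda+1}$. The values of $\psi$ are independent, so
$$\mathbb E_\psi\sum_{y,u}\Big(\sum_zP(y,z)\big(\mathbf 1[\psi(z)=u]-1/K\big)\Big)^2\le\sum_{y,z}P(y,z)^2 .$$
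The right side has expectation $e_q/p^q$. Apply Cauchy–Schwarz over the $p^qK$ pairs $(y,u)$. Even given all the functions, $(y,\psi(z_q))$ is on average within $\frac12\sqrt{Ke_q}=O(2^{-\lambda})$ of $(y,\text{uniform})$.

A uniform mask hides $b$. Summing over the $M$ tables completes the proof. ∎

**Lemma 6.4 (The Sparse Table Is Hard to Find).** *An algorithm that receives $v$ and makes $Q\ge M$ queries distinguishes the real experiment from the ideal one with advantage $O(\zeta)$, where $\zeta=(\lambda Q/(Mw^2))^{1/3}$.*

*Proof.* We may assume $\zeta\le1$. In the ideal experiment, also draw an unused uniform $i^*$.

Work with the masked bits $H_i(x)\oplus v_c$. In both experiments, $v$ is uniform and independent of these bits and of $i^*$. The only difference is that, in the real experiment, each block of table $i^*$ is conditioned on having a minority of ones.

Let $t=\lceil\zeta^2w^2/\lambda\rceil$, which is at most $\ell/2$. Halt the algorithm if it attempts more than $t$ queries to table $i^*$. In the ideal experiment, this happens with probability at most $Q/(Mt)\le\zeta$.

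The bits of a block are exchangeable. So we may answer the $r$-th distinct query to a block with the $r$-th bit of a string sampled in advance. The halted algorithm then uses only the first $t$ bits of each of the $B$ strings of table $i^*$.

Write these bits as signs. Let $X$ be the sum of the first $t$ signs of a string, and let $X'$ be a sum of $\ell-t$ independent uniform signs. The real law of the prefix has density $2\Pr[X+X'>0\mid X]$ with respect to the uniform law. By symmetry of $X'$, this density differs from $1$ by at most
$$\Pr\big[|X'|\le|X|\ \big|\ X\big]\le\frac{|X|+1}{\sqrt{\ell-t}} .$$
So the $\chi^2$-divergence, and hence the KL divergence, is at most $8t/\ell$ per block.

The blocks are independent. By Pinsker's inequality, the two halted runs are within distance $2\sqrt{Bt/\ell}=O(\zeta+\sqrt\lambda/w)$. This is $O(\zeta)$ because $Q\ge M$. Adding the probability of halting proves the lemma. ∎

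### 6.2 The Classification Task

*Proof of Theorem 6.1.* Let $\mathsf{Encode}$ be a constant-rate binary code that is encodable, and decodable from a $1/5$ fraction of errors, in linear time [GI05]. As in [BPR18, DNV19], we expose the label and protect the hard part with the code. For uniform encryption coins $r$, let
$$D_b=\big(b,\ r,\ \mathsf{Encode}(v,\mathsf{Enc}_v(b;r))\big).$$
Pad the encoded message so that $(b,r)$ takes up at most $m/100$ of the $m$ coordinates.

For Part 1, any sample reveals $v$, which determines the generator. The evaluator for $D_b$ reads $r$ and recomputes the sample. It returns $2^{-|r|}$ if the result equals its input, and $0$ otherwise.

For Part 2, the classifier ignores $(b,r)$, decodes the rest and runs $\mathsf{Dec}$. Changing $m/8$ bits does not affect the decoded message. Lemma 6.2 and Markov's inequality give the claim.

For Part 3, the attack overwrites $(b,r)$ with zeros. The entire experiment consists of generating the training samples, learning, generating a test point and checking the prediction. It is an algorithm that receives $v$ and makes at most $Q+G$ queries.

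In the ideal experiment, the prediction is correct with probability at most $1/2+O(M2^{-\lambda})$, by Lemma 6.3. By Lemma 6.4, the real probability exceeds this by $O\big((\lambda(Q+G)/(Mw^2))^{1/3}\big)$. This term dominates $M2^{-\lambda}\le w^{-3}$. Substituting $G\sqrt T=\Theta(\lambda^4Mw^2)$ gives the stated bound. ∎

**Public-Key Encryption.** Consider any scheme with $S$-bit keys whose encryption and decryption make $T$ queries. Let $\pi$ be the public key, let $\kappa$ be the secret key, and let $\mathsf{Ex}$ encrypt a random bit. Theorem 5.1 breaks the scheme with $\tilde O(ST^{3/2})$ queries, however the keys were produced. Lemmas 6.2–6.4 with $M=w$ give a scheme with $O(\log T)$-bit keys that takes $\tilde\Omega(T^{3/2})$ queries to break with constant advantage. So the optimal security with keys of length $T^{o(1)}$ is $T^{3/2\pm o(1)}$.

**Open Questions.**

1. At $S=T$, Merkle's puzzles give about $T^2$ and Theorem 5.1 gives $\tilde O(T^{5/2})$. Can a long trapdoor chosen by Nature beat the quadratic barrier?
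2. Does Theorem 5.4 remain true if one can learn only an evaluator for the data, rather than a generator?
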